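# Sparse discriminant analysis for zero-inflated data without a bounded condition number: minimax rates and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-inflated measurements are often strongly correlated, yet the existing guarantee for sparse discriminant analysis under the truncated latent Gaussian copula model requires a well-conditioned latent correlation matrix. We remove this requirement and find the resulting minimax rate. Let the classification direction be $s$-sparse, and let the latent correlation matrix of the $p$ covariates have restricted eigenvalue at least $\kappa$. For $p\ge4s^2$ and $n\gtrsim s^3\log p$, the minimax squared error is of order $s\log(p)/n$ if $\kappa>1/2$, and is $s^{2-2\kappa+o(1)}\log(p)/n$ if $\kappa\le1/2$. Thus the condition number assumption is unnecessary above $1/2$, while below $1/2$ no estimator retains the sparse regression rate without it. We also find the exact exponent with which the largest sparse eigenvalue enters the rate. The marginal transformations are unknown throughout.

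## 1 Introduction

Sequencing studies produce skewed covariates with many zeros. Chung, Ni and Gaynanova (2022), hereafter CNG, classify such data by combining the latent Gaussian copula models for binary variables (Fan et al., 2017) and truncated variables (Yoon et al., 2020). Their main theorem states that an $s$-sparse classification direction can be estimated with squared error $O_p(s\log(p)/n)$. Besides a restricted eigenvalue condition, it assumes that the latent correlation matrix has a bounded condition number. One common factor is enough to violate this assumption, as in the compound symmetry design of their simulations. Without it, their entrywise argument gives $s^2\log(p)/n$.

The assumption enters through the sub-Gaussian property of Gaussian sign vectors (Barber and Kolar, 2018). The extension of that property by Zou and Vershynin (2026) also depends on the condition number. For continuous data, Cai and Zhang (2018) analyze Gaussian copula regression under bounded sparse condition numbers, and Zhao (2026) shows that normal scores attain $s\log(p)/n$ under a restricted eigenvalue condition alone. His proof approximates the whole latent sample by its normal scores, which is impossible when a fixed fraction of each column is zero.

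We ask whether a restricted eigenvalue bound $\kappa$ is also enough for zero-inflated data. The answer depends on its numerical value. The rate $s\log(p)/n$ survives when $\kappa>1/2$, and is multiplied by $s^{1-2\kappa+o(1)}$ when $\kappa\le1/2$. In sparse linear regression, by contrast, a fixed $\kappa$ affects only the constant (Bickel et al., 2009).

Attaining these rates presents two difficulties. First, the errors of pairwise correlation estimates can be strongly dependent, and then they accumulate over the support. We correct them with a statistic that uses the active variables jointly, and control its variance by a new Fisher information inequality. Second, the errors of the estimated marginal transformations accumulate as well. We average the correction over artificial truncation levels, with signed weights chosen so that these errors only rescale the coordinates of the direction, to first order.

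Our contributions are: (a) an estimator whose guarantee needs no upper bound on the latent eigenvalues; (b) a lower bound with the same exponent, valid even for known margins; (c) the sharp exponent for the largest sparse eigenvalue; (d) the exact order $s\log(ep/s)/n$ when $\kappa>1/2$ or that eigenvalue is bounded. The sharp upper bounds need $n\gtrsim s^3\log p$, which is more than CNG require. The first stage of our estimator already attains their rate under their assumptions, including their sample size condition.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

For a vector $x$, let $\|x\|_{(s)}$ be the Euclidean norm of its $s$ largest entries in absolute value. For matrices, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the entrywise maximum, Frobenius and operator norms, and $\circ$ is the entrywise product. Indicators of vector inequalities are taken coordinatewise. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_2,\Phi_2$ for their bivariate versions.

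Throughout, $p\ge4$, $1\le s\le p$, $\delta\in(0,1/2)$ and
$$\varepsilon=\sqrt{\log(p/\delta)/n}.$$
Positive constants $c,C,C_0,\dots$, and those in $O(\cdot)$, depend only on the quantities $\kappa,M,\varepsilon_r$ of Section 3.

### 2.2 Model

**Definition 1** (Mixed binary-truncated model of CNG). Let $(Z_0,z^\top)^\top\sim N_{1+p}(0,\Sigma)$, where $z=(Z_1,\dots,Z_p)^\top$ and $\Sigma=[\sigma_{jk}]$ is a correlation matrix. For unknown thresholds $\Delta_j$ and unknown strictly increasing $f_j$,
$$Y=1(Z_0>\Delta_0),\qquad X_j=1(Z_j>\Delta_j)f_j^{-1}(Z_j),\quad j=1,\dots,p.$$

Put $\Sigma_{22}=\mathrm{Cov}(z)$ and $\Sigma_{21}=\mathrm{Cov}(z,Z_0)$. The classification direction is $\beta^*=\Sigma_{22}^{-1}\Sigma_{21}$. We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$ and split them into two halves. Zeros are ranked below all nonzero values.

### 2.3 Pilot estimation of the classification direction

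Let $B_0=Y$, $B_j=1(X_j\ne0)$ and $\pi_j=\mathbb EB_j$. Then $\mathrm{Cov}(B_j,B_k)=G(\sigma_{jk};\pi_j,\pi_k)$, where
$$G(r;x,y)=\Phi_2\{\Phi^{-1}(x),\Phi^{-1}(y);r\}-xy.$$
The tetrachoric estimate $\hat\sigma_{jk}\in[-1,1]$ solves this equation with the empirical moments of the first half. We set it to zero if either column is constant, and set $\hat\sigma_{jj}=1$. Define a variant of the Dantzig selector (Candès and Tao, 2007) by
$$\mathcal D(y,\lambda)\in\operatorname{argmin}\{\|\beta\|_1:\ \|y-\hat\Sigma_{22}\beta\|_{(s)}\le\lambda\},$$
with value zero if the program is infeasible. The pilot is
$$\tilde\beta=\mathcal D(\hat\Sigma_{21},\lambda_0).$$
Let $\hat S$ index its $s$ largest entries in absolute value, and let $b$ agree with $\tilde\beta$ on $\hat S$ and vanish elsewhere.

### 2.4 Corrected estimation of the classification direction

We use the second half to estimate $(\Sigma_{22}-\hat\Sigma_{22})b$. Fix $j\in\{1,\dots,p\}$ and put $J=\hat S\setminus\{j\}$ and $\rho=(\hat\sigma_{kj})_{k\in J}$. Let $\hat\Gamma$ be the Frobenius projection of $\hat\Sigma_{JJ}-\rho\rho^\top$ onto the convex set $\{\Gamma:\Gamma\succeq\kappa I,\ \max_k\Gamma_{kk}\le1\}$. It estimates $\mathrm{Cov}(z_J\mid Z_j)$.

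For $\tau\in\mathbb R^J$, let $R\sim N(0,\hat\Gamma)$ and $B=1(R\ge\tau)$, and define
$$m_\tau(B)=\hat\Gamma^{-1}\mathbb E(R\mid B),\qquad \mathcal I_\tau=\mathbb E\,m_\tau m_\tau^\top,\qquad \psi_\tau=b_J^\top\mathcal I_\tau^{-1}m_\tau. \tag{1}$$
If $R$ is shifted by $\mu$ and only $B$ is seen, these are the score, the Fisher information and the efficient influence function for $b_J^\top\mu$ at $\mu=0$.

Next we choose the weights. Let $\chi(u)=\frac{35}{32}(1-u^2)_+^3$, a probability density, and for $|t|\le1$ let
$$g_1(t)=\mathrm{sign}(t),\qquad g_2(t)=-\tfrac12\,\mathrm{sign}(t)(1-|t|)^2.$$
Let $\nu_1$ be the image of $\chi(u)\,du$ under $u\mapsto u\mathbf 1\in\mathbb R^J$. Let $\nu_2$ be the image of the signed measure $\chi''(u)\,du\,dv$ on $[-1,1]\times[0,1]$ under $(u,v)\mapsto(u\,1(v<\rho_k^2))_{k\in J}$. Their total masses are $1$ and $0$, their total variations are bounded, and their $k$th marginals have densities $\chi$ and $\rho_k^2\chi''$.

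Set $a=M+3$, where $M$ bounds the thresholds, and $\tau(\theta)=\theta+a(\mathbf 1-\rho)$. For an observation in the second half, let $\hat Z_k=\Phi^{-1}\{\hat F_k(X_k)\}$, where $\hat F_k$ is the empirical distribution function from the first half. Define
$$T_j=\frac1{\phi(\hat Z_j)}\sum_{l=1}^2g_l(\hat Z_j-a)\int\psi_{\tau(\theta)}\Big(1\{\hat Z_J-\rho\hat Z_j\ge\tau(\theta)\}\Big)\,\nu_l(d\theta) \tag{2}$$
if $|\hat Z_j-a|\le1$ and $J\ne\emptyset$, and $T_j=0$ otherwise. In (2), each $\hat Z_k$ is compared only with levels in $[M+1,M+5]$, which lie above the truncation point. Such re-censoring of residuals goes back to Powell (1986) and Honoré and Powell (1994).

With $\bar T$ the average of $(T_1,\dots,T_p)^\top$ over the second half, our estimator is
$$\hat\beta=\mathcal D(\hat\Sigma_{21}-\bar T,\lambda_1).$$

## 3 Theoretical Results

**Assumption 1** (Label correlations). $|\sigma_{0j}|\le1-\varepsilon_r$ for all $j\ge1$, where $\varepsilon_r\in(0,1/2]$.

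**Assumption 2** (Thresholds). $|\Delta_j|\le M$ for all $j\ge0$.

**Assumption 3** (Restricted eigenvalue). For some $\kappa\in(0,1)$, $x^\top\Sigma_{22}x\ge\kappa\|x_T\|_2^2$ whenever $|T|\le s+1$ and $\|x_{T^c}\|_1\le3\|x_T\|_1$.

**Assumption 4** (Sparsity). $\beta^*$ has at most $s$ nonzero entries.

In the notation of CNG, Assumption 3 is $RE(s+1,3)$ with $\gamma=1/\kappa$. It holds if $\lambda_{\min}(\Sigma_{22})\ge\kappa$.

For $\Lambda\in[1,s]$, let $\mathcal P(s,\kappa,\Lambda)$ consist of the models satisfying Assumptions 1–4 in which every $s\times s$ principal submatrix of $\Sigma_{22}$ has operator norm at most $\Lambda$. The choice $\Lambda=s$ imposes no restriction. Define
$$d=\min\{s,\Lambda^{1/(1-\kappa)}\},\qquad V=\begin{cases}1,&\kappa>1/2,\\ d^{1-2\kappa}e^{C_*\sqrt{\log d}},&\kappa\le1/2,\end{cases}$$
where $C_*$ is fixed in the proof of Theorem 3. Note that $1\le V\le Cs$.

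We begin with a standard deterministic bound. Let
$$\omega=\max_{|T|,|T'|\le s}\|(\hat\Sigma_{22}-\Sigma_{22})_{TT'}\|_{\rm op}.$$

**Theorem 1.** Suppose Assumption 3 holds, $\omega\le\kappa/18$, and $\|y-\hat\Sigma_{22}\beta^\circ\|_{(s)}\le\lambda$ for an $s$-sparse $\beta^\circ$. Then $h=\mathcal D(y,\lambda)-\beta^\circ$ satisfies $\|h\|_2\le36\lambda/\kappa$ and $\|h\|_1\le24\sqrt s\,\lambda/\kappa$.

For the pilot, this yields the following.

**Theorem 2.** There are $C_0,C_1,C$ such that, if $n\ge C_0\min(\Lambda^2,s)\,s\log(p/\delta)$ and $\lambda_0=C_1\sqrt{\Lambda s}\,\varepsilon$, then for every model in $\mathcal P(s,\kappa,\Lambda)$, with probability at least $1-\delta/8$,
$$\|\tilde\beta-\beta^*\|_2^2\le C\Lambda\frac{s\log(p/\delta)}n,\qquad\|\tilde\beta-\beta^*\|_1\le C\sqrt\Lambda\,s\varepsilon.$$

A bounded condition number bounds both $1/\kappa$ and $\Lambda$. Theorem 2 therefore recovers the rate in Theorem 3 of CNG under their assumptions. To improve the factor $\Lambda$, we bound the information lost by thresholding.

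**Theorem 3.** Let $\hat\Gamma$ have order at most $s$, diagonal entries at most one, and $\kappa I\preceq\hat\Gamma\preceq2\Lambda I$. If $\|\tau\|_\infty\le2a+1$, then the matrix $\mathcal I_\tau$ in (1) is invertible and
$$\mathcal I_\tau^{-1}\preceq C(\hat\Gamma+VI).$$

The value $1/2$ arises as follows. As in Barber and Kolar (2018), write $R=W+\sqrt\kappa\,\xi$ with independent standard noise $\xi$. The $k$th bit carries information of about $\exp\{-W_k^2/(2\kappa)\}$, and $W_k$ has variance at most $1-\kappa$. In the worst case, the reciprocal of this information is integrable exactly when $\kappa>1/2$. Otherwise it must be trimmed, as with the inverse weights studied by Khan and Tamer (2010), and the best trimming level gives $V$.

Our main result is the following bound for the corrected estimator.

**Theorem 4.** There are $C_0,C_2,C$ such that the following holds. Let $n\ge C_0s^3\log(p/\delta)$, take $\lambda_0$ as in Theorem 2, and take
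$$\lambda_1=C_2\sqrt V\Big\{\sqrt{s\log(ep/(s\delta))/n}+s^2\varepsilon^2\Big\}.$$
For every model in $\mathcal P(s,\kappa,\Lambda)$, with probability at least $1-\delta$,
$$\|\hat\beta-\beta^*\|_2^2\le CV\Big\{\frac{s\log(ep/(s\delta))}n+\frac{s^4\log^2(p/\delta)}{n^2}\Big\}\le C'V\frac{s\log(p/\delta)}n.$$

The power of $d$ in $V$ cannot be reduced.

**Theorem 5.** Let $p\ge4s$ and $n\ge\Lambda^2s\log(ep/s)$. For every estimator $\check\beta$, there is a model in $\mathcal P(s,\kappa,\Lambda)$ under which, with probability at least $1/3$,
$$\|\check\beta-\beta^*\|_2^2\ge c\max\big\{1,\,d^{1-2\kappa}e^{-C\sqrt{\log d}}\big\}\frac{s\log(ep/s)}n.$$
This holds even if all $f_j$ and $\Delta_j$ are known.

In the hard models, the label depends on a sum of covariates whose common factors cancel. Truncation hides the most negative factors and so destroys the cancellation. As in the missing-covariate lower bounds of Wang et al. (2019), the covariance is varied together with the direction.

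Let $\mathcal R_n$ be the infimum of all $r$ for which some estimator has $\mathbb P(\|\check\beta-\beta^*\|_2^2>r)\le1/4$ throughout $\mathcal P(s,\kappa,\Lambda)$. Theorem 4 with $\delta=1/4$ and Theorem 5 give the minimax rate.

**Corollary 1.** If $p\ge4s$ and $n\ge Cs^3\log^2(p)/\log(ep/s)$, then
$$\mathcal R_n\asymp\frac{s\log(ep/s)}n\times\begin{cases}1,&\kappa>1/2,\\ d^{1-2\kappa}e^{O(\sqrt{\log d})},&\kappa\le1/2.\end{cases}$$

With no upper bound on the eigenvalues, $d=s$, which gives the rates in the abstract. For example, the compound symmetry design of CNG has $\kappa=0.3$ and a condition number of order $p$. Theorem 4 covers it with the bound $s^{1.4+o(1)}\log(p)/n$.

## 4 Discussion

For zero-inflated data, the restricted eigenvalue determines the exponent of the sparsity in the minimax rate. The loss below $\kappa=1/2$ is due to the zeros. Without truncation, the hard models of Theorem 5 reduce to ordinary sparse linear regression.

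Several questions remain. We do not know whether the sharp rate persists for $n\ll s^3\log p$. For $\kappa\le1/2$, our bounds differ by a factor $e^{O(\sqrt{\log d})}$, so we do not decide whether the exact regression rate holds at $\kappa=1/2$. The estimator uses the class parameters, although $\Lambda=s$ is always allowed. Finally, (1) involves Gaussian integrals of dimension up to $s$, and we have not analyzed their numerical approximation.

## Appendix: Proofs of theoretical results

We repeatedly use $\beta^{*\top}\Sigma_{22}\beta^*\le1$, which gives $\|\beta^*\|_2^2\le1/\kappa$. The constant $C_0$ is always chosen last.

### A.1 Proofs of the theorems

**Proof of Theorem 1.** Split the coordinates into blocks $T_0,T_1,\dots$ of size $s$, in decreasing order of $|h_k|$. Feasibility of $\beta^\circ$ and minimality of the $\ell_1$ norm give $\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1$. Hence
$$\|h\|_1\le2\sqrt s\|h_{T_0}\|_2,\qquad\|h\|_2\le\sum_l\|h_{T_l}\|_2\le\|h_{T_0}\|_2+\|h\|_1/\sqrt s\le3\|h_{T_0}\|_2.$$
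Since $\|\hat\Sigma_{22}h\|_{(s)}\le2\lambda$,
$$(\kappa-9\omega)\|h_{T_0}\|_2^2\le h^\top\hat\Sigma_{22}h\le6\lambda\|h_{T_0}\|_2.$$
Thus $\|h_{T_0}\|_2\le12\lambda/\kappa$. ∎

**Proof of Theorem 2.** Combine Lemma 1 with Theorem 1 for $\beta^\circ=\beta^*$, using $\|x\|_{(s)}\le\sqrt s\|x\|_\infty$. ∎

**Proof of Theorem 3.** Write $\Gamma_0=\hat\Gamma-\kappa I=AA^\top$ and $R=W+\sqrt\kappa\,\xi$, where $W=Ag$ and $g,\xi$ are independent standard normal vectors. Given $W$, the bits are independent, with negative log-likelihoods $\ell_k(W_k)$, where
$$\ell_k(w)=-\log\Phi\{(2B_k-1)(w-\tau_k)/\sqrt\kappa\}.$$
Let $H=\mathrm{diag}\{\ell_k''(W_k)\}$. Then $0<H_{kk}<1/\kappa$.

*Step 1: a lower bound by a random matrix.* Let $P_\mu$ be the law of $1(R+\mu\ge\tau)$. Differentiating under the integral gives
$$-u^\top\nabla_\mu^2\log P_\mu(B)\big|_{\mu=0}\,u=\mathbb E(u^\top Hu\mid B)-\mathrm{Var}\Big\{\sum_ku_k\ell_k'(W_k)\,\Big|\,B\Big\}.$$
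The negative log-density of $g$ given $B$ has Hessian $I+A^\top HA$. By Lemma 4(c), the variance is at most $\mathbb E\{u^\top HA(I+A^\top HA)^{-1}A^\top Hu\mid B\}$. The Woodbury identity and averaging over $B$ give
$$\mathcal I_\tau\succeq\mathbb E(\Gamma_0+H^{-1})^{-1}. \tag{3}$$

*Step 2: trimming.* Let $K=2a+1$ and $x_k=(W_k-\tau_k)/\sqrt\kappa$. Since $\Phi(-|x|)\le e^{-x^2/2}/2$,
$$i_k:=\mathbb E(H_{kk}\mid W)=\frac{\phi(x_k)^2}{\kappa\Phi(x_k)\Phi(-x_k)}\ge c\,e^{-(|W_k|+K)^2/(2\kappa)}.$$
Take $t^2=2(1-\kappa)\log(96d^\kappa)$. As $\mathrm{Var}(W_k)\le1-\kappa$, we have $\mathbb P(|W_k|>t)\le P:=d^{-\kappa}/48$.

Put $Q=\max_k\mathbb E\{1(|W_k|\le t)/i_k\}$. If $\kappa>1/2$, then $Q\le C$ because $1-\kappa<\kappa$. If $\kappa\le1/2$, then
$$Q\le Ce^{Kt/\kappa}\max_k\mathbb Ee^{\min(W_k^2,t^2)/(2\kappa)}\le Ce^{Kt/\kappa}(1+t)\exp\Big\{\frac{(1-2\kappa)t^2}{2\kappa(1-\kappa)}\Big\}\le CV$$
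for a suitable $C_*$. Here the expectation is largest when $\mathrm{Var}(W_k)=1-\kappa$. The definition of $d$ gives $\min(sP^2,\Lambda P)\le d^{1-2\kappa}$, so
$$V_0:=8\min(36sP^2,12\Lambda P)+6(1+1/\kappa)Q\le CV.$$

*Step 3: a test vector.* Fix $u\ne0$. Put $w=(\hat\Gamma+V_0I)^{-1}u$, $\|x\|_*^2=x^\top(\hat\Gamma+V_0I)x$ and $r_k=w_k1(|W_k|>t)$. By Markov's inequality, with probability at least $1/2$, all of the following hold:
$$\|r\|_1\le6P\sqrt s\|w\|_2,\qquad\|r\|_2^2\le6P\|w\|_2^2,\qquad\sum_k\frac{(w_k-r_k)^2}{i_k}\le6Q\|w\|_2^2.$$
Fix such a $W$. We have $r^\top\hat\Gamma r\le\min(\|r\|_1^2,2\Lambda\|r\|_2^2)\le V_0\|w\|_2^2/8$ and $6P\le1/8$. Thus $\|r\|_*\le\|w\|_*/2$.

Let $y_k=(w_k-r_k)H_{kk}/i_k$. Given $W$, these variables are independent with means $w_k-r_k$. Therefore
$$\mathbb E(y^\top u\mid W)\ge\|w\|_*^2-\|r\|_*\|w\|_*\ge\|w\|_*^2/2.$$
Using $H_{kk}\le1/\kappa$ and $(\Gamma_0)_{kk}\le1$, we also get
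$$\mathbb E\{y^\top(\Gamma_0+H^{-1})y\mid W\}\le\|w-r\|_*^2+(1+1/\kappa)\sum_k\frac{(w_k-r_k)^2}{i_k}\le4\|w\|_*^2.$$
By the Cauchy–Schwarz inequality, $\mathbb E\{u^\top(\Gamma_0+H^{-1})^{-1}u\mid W\}\ge\|w\|_*^2/16$. Together with (3), this gives $\mathcal I_\tau\succeq(\hat\Gamma+V_0I)^{-1}/32$. ∎

**Proof of Theorem 4.** Let $\tilde F_k$ be the empirical distribution function of the latent $Z_k$ in the first half, and let $D_k=\sup|\tilde F_k-\Phi|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(D_k>C\sqrt{x/n})\le2e^{-x}$.

Let $\mathcal E$ be the event that (6) below holds and $\max_kD_k\le C\varepsilon$. It depends on the first half only, and has probability at least $1-\delta/4$. Since $b$ is a best $s$-term approximation of $\tilde\beta$, the proof of Theorem 2 gives, on $\mathcal E$,
$$\|b-\beta^*\|_1\le2\|\tilde\beta-\beta^*\|_1\le Cs^{3/2}\varepsilon\le1,\qquad\|b\|_2\le C,\qquad b^\top\Sigma_{22}b\le4. \tag{4}$$

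Let $\mathbb E'$ denote expectation given the first half. By Lemma 2, on $\mathcal E$,
$$\mathbb E'\bar T=(\Sigma_{22}-\hat\Sigma_{22})b+(\hat\Sigma_{22}-I)(b\circ L)+r,$$
where $\|L\|_\infty\le C\varepsilon$ and $|r_j|\le C(D_j+\sqrt Vs^{3/2}\varepsilon^2)$.

We absorb the term involving $L$ into the $s$-sparse vector $\beta^\circ=\beta^*-\beta^*\circ L$. Comparison with a nearby sparse vector is also used by Zhao (2026). From $\Sigma_{21}=\Sigma_{22}\beta^*$,
$$\begin{aligned}\hat\Sigma_{21}-\bar T-\hat\Sigma_{22}\beta^\circ={}&(\hat\Sigma_{21}-\Sigma_{21})-(\bar T-\mathbb E'\bar T)-r+b\circ L\\&+(\Sigma_{22}-\hat\Sigma_{22})(\beta^*-b)+\hat\Sigma_{22}\{(\beta^*-b)\circ L\}.\end{aligned}$$
By (4), the entries of the second line are $O(s^{3/2}\varepsilon^2)$, so its $\|\cdot\|_{(s)}$ norm is $O(s^2\varepsilon^2)$. Also $\|b\circ L\|_2\le C\varepsilon$, and $\varepsilon^2\le s\log(ep/(s\delta))/n$.

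Apply Lemma 6 to $(D_j)_j$, to $\hat\Sigma_{21}-\Sigma_{21}$ (using Lemma 1), and conditionally to $\bar T-\mathbb E'\bar T$ (using Lemma 2). With total probability at least $1-\delta$, the event $\mathcal E$ holds and the displayed vector has $\|\cdot\|_{(s)}$ norm at most $\lambda_1$. Theorem 1 gives $\|\hat\beta-\beta^\circ\|_2\le C\lambda_1$, and $\|\beta^\circ-\beta^*\|_2\le C\varepsilon$. This proves the first bound. The second follows from $s^3\varepsilon^2\le1$. ∎

**Proof of Theorem 5.** Take all $f_j$ to be the identity and all thresholds to be zero. Let $D=\lceil s/2\rceil$, and let $q$ satisfy $\max(4D,p/2)\le q\le p$. For any $\varrho>0$, Lemma 4(d) gives a set $\Theta\subset\mathbb R^q$ of $D$-sparse vectors of norm $\varrho$, with squared distances at least $\varrho^2/2$ and $\log|\Theta|\ge cs\log(ep/s)$. We may assume $|\Theta|\ge4$, since otherwise four vectors with disjoint supports will do.

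Suppose models $P_\vartheta$, $\vartheta\in\Theta$, and a reference law $P_0$ satisfy
$$\mathrm{KL}(P_\vartheta,P_0)\le C\varrho^2/v,\qquad\|\beta^*_\vartheta-\beta^*_{\vartheta'}\|_2\ge\|\vartheta-\vartheta'\|_2/2. \tag{5}$$
Take $\varrho^2=c_0vs\log(ep/s)/n$ with $c_0$ small. Fano's inequality bounds the testing error below by $1-(Cn\varrho^2/v+\log2)/\log|\Theta|\ge1/3$. Every estimator then has squared error at least $\varrho^2/32$ with probability at least $1/3$ under some $P_\vartheta$. We construct two such families.

*First family.* Take $q=p$, $\Sigma_{22}=I$ and $\Sigma_{21}=\vartheta$. The divergence from $\vartheta=0$ is at most that of the latent vectors, namely $-\frac12\log(1-\varrho^2)$. Thus (5) holds with $v=1$. This proves the theorem when $\kappa\ge1/2$ or $d$ is bounded by a constant.

*Second family.* Let $\kappa<1/2$, let $d$ be large, and put $m=\lfloor d^{1-\kappa}e^{-C_3\sqrt{\log d}}\rfloor$. Take $k$ and $N=mk$ as in Lemma 3. Gaussian tail bounds give $k\le m^{\kappa/(1-\kappa)}e^{C\sqrt{\log m}}$. For a large enough $C_3$, and all sufficiently large $d$,
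$$4\le m\le\Lambda/3,\qquad N\le s/2,\qquad v:=\frac m{k\log^2m}\ge d^{1-2\kappa}e^{-C\sqrt{\log d}}.$$
Since $v\le\Lambda$, the condition on $n$ gives $\varrho^2\le c_0\min(1,1/v)$.

Let $q=p-N$. Take $Z_0\sim N(0,1)$, $U\sim N_q(0,I)$ and the variables $W,\xi$ of Lemma 3, all independent. The latent covariates are $U$ and the block
$$Z_{il}=W_i+\sqrt\kappa\,\xi_{il}+(Z_0+\vartheta^\top U)/\sqrt N,\qquad i\le k,\ l\le m.$$
They have unit variances if the scale of $W$ is
$$\varsigma^2=\{1-\kappa-(1+\varrho^2)/N\}\,k/(k-1).$$
This value lies in $[1-\kappa,2]$ because $m\ge4$.

We check that these models are in the class. Since $\sum_iW_i=0$,
$$\bar Z:=N^{-1/2}\sum_{i,l}Z_{il}=Z_0+\vartheta^\top U+\sqrt\kappa\,\zeta,\qquad\zeta=N^{-1/2}\sum_{i,l}\xi_{il}\sim N(0,1).$$
The component of the block orthogonal to $\mathbf 1$ is independent of $(Z_0,U,\zeta)$. Its covariance has eigenvalues $\kappa$ and $\kappa+m\varsigma^2$. On the remaining subspace,
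$$\mathrm{Var}(x\bar Z+y^\top U)=(1+\kappa)x^2+\|y+x\vartheta\|_2^2.$$
As $\varrho\le1$, this lies between $\kappa x^2+\|y\|_2^2/2$ and $4(x^2+\|y\|_2^2)$. Hence $\kappa I\preceq\Sigma_{22}\preceq3mI\preceq\Lambda I$.

The label correlations are $0$ or $N^{-1/2}\le1/2$. Finally, $\mathbb E(Z_0\mid z)=(\bar Z-\vartheta^\top U)/(1+\kappa)$, so
$$\beta^*_\vartheta=(N^{-1/2}\mathbf 1,\,-\vartheta)/(1+\kappa).$$
This vector is $s$-sparse and satisfies the second part of (5).

To bound the divergence, reveal $(Z_0,U)$ along with the truncated block, which can only increase it. Let $P_0$ have $\vartheta=0$ and the same $\varsigma$, and let $\mathcal L=dP_\vartheta/dP_0$. For $x\ge0$,
$$x\log x-x+1\le(x-1)^2\le6(\sqrt x-1)^2+(x-1)^4.$$
It therefore suffices to bound $\mathbb E_0(\sqrt{\mathcal L}-1)^2$ and $\mathbb E_0(\mathcal L-1)^4$.

Given $(Z_0,U)$, the two laws belong to the family of Lemma 3, with locations $Z_0/\sqrt N$ and $(Z_0+\vartheta^\top U)/\sqrt N$. Integrating the derivative of the root density between these locations gives
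$$\mathbb E_0(\sqrt{\mathcal L}-1)^2\le C\,\mathbb E\Big[(\vartheta^\top U)^2\Big\{\frac1v+1\big(|Z_0|+|\vartheta^\top U|>\sqrt N\big)\Big\}\Big]\le C\varrho^2\Big(\frac1v+\frac1N\Big)\le\frac{C\varrho^2}v.$$
The two covariance matrices of $(Z_0,z)$ differ by at most $2\varrho$ in Frobenius norm, and the reference one is at least $(\kappa/3)I$. Lemma 5 and the conditional Jensen inequality give $\mathbb E_0(\mathcal L-1)^4\le C\varrho^4\le C\varrho^2/v$. Thus (5) holds. ∎

### A.2 Main supporting lemmas

**Lemma 1.** Let the model lie in $\mathcal P(s,\kappa,\Lambda)$ and let $n\ge C_0s\log(p/\delta)$. Then $\mathbb P(|\hat\sigma_{jk}-\sigma_{jk}|>C\sqrt{x/n})\le6e^{-x}$ for all $j,k$ and $x\ge0$. With probability at least $1-\delta/8$,
$$\|\hat\Sigma-\Sigma\|_\infty\le C\varepsilon,\qquad\|\hat\Sigma_{21}-\hat\Sigma_{22}\beta^*\|_\infty\le C\sqrt\Lambda\,\varepsilon,\qquad\omega\le C\min(\Lambda\sqrt s,s)\,\varepsilon. \tag{6}$$

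*Proof.* Assumption 3 gives $|\sigma_{jk}|\le1-\kappa$ for distinct covariates. Since $\partial_rG=\phi_2>0$, the estimate $\hat\sigma_{jk}$ is a smooth function of three empirical frequencies on a fixed neighborhood of the compact set of their possible population values. Hoeffding's inequality and $|\hat\sigma_{jk}|\le1$ give the tail bound and the first part of (6).

Let $\zeta_j=\hat\pi_j-\pi_j$, and let $E_{jk}$ be the empirical mean of $(B_j-\pi_j)(B_k-\pi_k)$ minus its expectation. When all frequencies are within $C\varepsilon$ of their means, Taylor's formula gives, for $j\ne k$,
$$\hat\sigma_{jk}-\sigma_{jk}=A_{jk}E_{jk}+A'_{jk}\zeta_j+A'_{kj}\zeta_k+O(\varepsilon^2),\qquad A_{jk}=1/\phi_2(\Delta_j,\Delta_k;\sigma_{jk}). \tag{7}$$
The coefficients are deterministic, and $|A'_{jk}|\le C|\sigma_{jk}|$ because $G(0;\cdot,\cdot)=0$.

For $|T|\le s$, we have $\sum_{k\in T}\sigma_{jk}^2\le\Lambda$ because $\mathrm{Cov}(z_T\mid Z_j)\succeq0$. For $|T|\le2s$, we have $(\kappa/2)I\preceq\Sigma_{TT}\preceq2\Lambda I$. The lower bound follows by applying Assumption 3 to the $s$ largest coordinates of a vector. By Lemma 4(a), $(B_k-\pi_k)_{k\in T}$ is then sub-Gaussian with variance proxy $C\Lambda$.

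Multiply (7) by $\beta_k^*$ and sum over $k\ne j$. Since $|B_j-\pi_j|\le1$, each of the three linear terms is sub-Gaussian with variance proxy $C\Lambda/n$. The remainder is $O(\sqrt s\varepsilon^2)=O(\varepsilon)$. A union bound over $j$ gives the second part of (6).

For the third part, $\omega\le Cs\varepsilon$ is immediate. On an $s\times s$ block, the last three terms of (7) have Frobenius norm at most $C(\sqrt{s\Lambda}\,\varepsilon+s\varepsilon^2)$. Lemma 4(b) and a union bound give $\|E_{TT}\|_{\rm op}\le C\Lambda\sqrt s\,\varepsilon$ for all $|T|\le2s$.

It remains to insert the weights $A_{jk}$, for which we use a Schur product argument as in Wegkamp and Zhao (2016). The matrix $P=\Sigma_{TT}-(\kappa/2)I$ is positive semidefinite with diagonal $1-\kappa/2$. Schur's inequality gives $\|P\circ X\|_{\rm op}\le(1-\kappa/2)\|X\|_{\rm op}$ for every $X$. The function $1/\phi_2(x,y;r)$ is holomorphic on $\mathbb C^2\times\{|r|<1\}$, so its Taylor series converges absolutely at $(M,M,1-\kappa/2)$. Summing term by term,
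$$\big\|[E_{jk}/\phi_2(\Delta_j,\Delta_k;P_{jk})]_{j,k\in T}\big\|_{\rm op}\le C\|E_{TT}\|_{\rm op}.$$
The off-diagonal entries of this matrix are $A_{jk}E_{jk}$, and deleting its diagonal at most doubles its norm. ∎

**Lemma 2.** Under the conditions of Theorem 4, on $\mathcal E$, there is a vector $L$, determined by the first half, with $\|L\|_\infty\le C\varepsilon$ and such that, for every $j$,
$$\mathbb E'T_j=\sum_{k\ne j}(\sigma_{jk}-\hat\sigma_{jk})b_k+\sum_{k\ne j}\hat\sigma_{jk}b_kL_k+O\big(D_j+\sqrt Vs^{3/2}\varepsilon^2\big).$$
Moreover, for $0\le x\le5\log(p/\delta)$, the conditional probability of $|\bar T_j-\mathbb E'T_j|>C\sqrt{Vx/n}$ is at most $2e^{-x}$.

*Proof.* *Step 1: the estimated margins.* For $|u-a|\le2$, let $e_k(u)=\tilde F_k^{-1}\{\Phi(u)\}-u$, using the left-continuous inverse. Then $|e_k(u)|\le CD_k$. We have $\hat F_k(X_k)=\tilde F_k\{\max(Z_k,\Delta_k)\}$ and $\tilde F_k(\Delta_k)<\Phi(M+1)$. Consequently
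$$\{\hat Z_k\ge u\}=\{Z_k\ge u+e_k(u)\},\qquad|u-a|\le2, \tag{8}$$
and $|\hat Z_k-Z_k|\le CD_k$ whenever $|\hat Z_k-a|\le1$. Define
$$L_k=\int\chi'(u)e_k(a+u)\,du.$$
This is $O(\varepsilon)$ and does not depend on $j$.

*Step 2: the influence function.* Fix $j$ with $J\ne\emptyset$, the other case being trivial. Put $\sigma=(\sigma_{kj})_{k\in J}$ and $\Gamma=\Sigma_{JJ}-\sigma\sigma^\top$. By Assumption 3, $\Gamma\succeq\kappa I$, so $\Gamma$ lies in the set onto which we projected. Thus $\|\hat\Gamma-\Gamma\|_F\le Cs\varepsilon\le1$, and Theorem 3 applies to $\hat\Gamma$ and every $\tau(\theta)$ with $\theta\in[-1,1]^J$.

By (4), $b_J^\top\Gamma b_J=\mathrm{Var}(b^\top z\mid Z_j)\le4$, so $b_J^\top\hat\Gamma b_J\le C$. Likewise $|b_J^\top\sigma|=|\mathrm{Cov}(b^\top z,Z_j)-b_j|\le C$. Under $R\sim N(0,\hat\Gamma)$, the variable $\psi=\psi_\tau(B)$ satisfies
$$\mathbb E\psi=0,\qquad\mathbb E(\psi\,\hat\Gamma^{-1}R)=b_J,\qquad\mathbb E\psi^2\le CV,\qquad\|\psi\|_{L^q}\le C\sqrt q\,V\quad(q\ge2). \tag{9}$$
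The first three statements follow from (1) and Theorem 3. For the last, write $\psi=\mathbb E(\alpha^\top\hat\Gamma^{-1}R\mid B)$ with $\alpha=\mathcal I_\tau^{-1}b_J$. Theorem 3 implies $\hat\Gamma^{-1}\preceq CV\mathcal I_\tau$. The Gaussian variable $\alpha^\top\hat\Gamma^{-1}R$ therefore has variance at most $CV\,\mathbb E\psi^2\le CV^2$, and Jensen's inequality applies.

*Step 3: concentration.* Condition also on $Z_j$, and suppose $t=\hat Z_j-a\in[-1,1]$. The residual $R'=z_J-\sigma Z_j$ has law $N(0,\Gamma)$. By (8), the indicator vector in (2) equals $1\{R'+\mu\ge\tau(\theta)\}$, where
$$\mu_k=(\sigma_k-\rho_k)(a+t)+\sigma_k(Z_j-\hat Z_j)-e_k(a+\theta_k+\rho_kt). \tag{10}$$
In particular $\|\mu\|_2\le C\sqrt s\,\varepsilon$.

Let $\mathcal L$ be the density ratio of $N(\mu,\Gamma)$ to $N(0,\hat\Gamma)$. Lemma 5 gives $\|\mathcal L-1\|_{L^4}\le Cs\varepsilon$. Using $\mathcal L\le2+(\mathcal L-1)^2$, (9) and $Vs^2\varepsilon^2\le C$, we get
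$$\mathbb E(\psi^2\mathcal L)\le CV+CV^2s^2\varepsilon^2\le CV,\qquad\mathbb E(|\psi|^q\mathcal L)\le\|\psi\|_{L^{2q}}^q\|\mathcal L\|_{L^2}\le(C\sqrt q\,V)^q.$$
The weights in (2) are bounded, so Minkowski's inequality gives the same bounds for $T_j$. Hence $\mathbb E'|T_j|^q\le q!\,CV(CV^2)^{q-2}$ for all integers $q\ge2$. By Bernstein's inequality, with conditional probability at least $1-2e^{-x}$,
$$|\bar T_j-\mathbb E'T_j|\le C\big(\sqrt{Vx/n}+V^2x/n\big).$$
For the stated $x$ we have $V^3x\le Cn$, so the second term is absorbed by the first.

*Step 4: the mean.* Let $\Psi_\theta(\mu)=\mathbb E\,\psi_{\tau(\theta)}(1\{R'+\mu\ge\tau(\theta)\})$. By (9) and Lemma 5,
$$|\Psi_\theta(0)|\le C\sqrt Vs\varepsilon,\qquad\Psi_\theta(\mu)=\Psi_\theta(0)+b_J^\top\mu+O(\sqrt Vs^{3/2}\varepsilon^2).$$
Put $\bar e_k(t)=\int\chi(u)e_k(a+u+\rho_kt)\,du$. Changing variables moves the dependence on $t$ into $\chi$, and gives
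$$\bar e_k'(0)=-\rho_kL_k,\qquad\bar e_k''(t)=\rho_k^2\int\chi''(u)e_k(a+u+\rho_kt)\,du.$$
As $\chi''$ is Lipschitz, $\bar e_k$ and $\bar e_k''$ have supremum and Lipschitz constant at most $C\varepsilon$ on $[-1,1]$.

Insert (10), and use the masses and marginals of $\nu_1$ and $\nu_2$. This gives
$$\mathbb E'(T_j\mid Z_j)=h(t)/\phi(a+t)+O\big(D_j+\sqrt Vs^{3/2}\varepsilon^2\big),$$
where the ratio is taken to be zero for $|t|>1$ and, for $|t|\le1$,
$$h(t)=\sum_{l=1}^2g_l(t)\int\Psi_\theta(0)\,\nu_l(d\theta)+g_1(t)(a+t)\,b_J^\top(\sigma-\rho)-\sum_{k\in J}b_k\{g_1(t)\bar e_k(t)+g_2(t)\bar e_k''(t)\}.$$

The function $h(t)/\phi(a+t)$ has total variation at most $C\sqrt Vs\varepsilon$ on $\mathbb R$. By (8), the distribution functions of $\hat Z_j$ and $Z_j$ differ by at most $C\varepsilon$ on $(a-2,a+2)$. Integration by parts therefore gives
$$\mathbb E'T_j=\int_{-1}^1h(t)\,dt+O\big(D_j+\sqrt Vs^{3/2}\varepsilon^2\big).$$

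Finally, $\int g_l=0$ and $\int tg_1(t)\,dt=1$. For any $F\in C^2[-1,1]$, two integrations by parts give
$$\int_0^1\{F-\tfrac12(1-t)^2F''\}\,dt=F(0)+\tfrac12F'(0).$$
Subtracting the same identity for $F(-t)$ yields $\int_{-1}^1(g_1F+g_2F'')\,dt=F'(0)$. Taking $F=\bar e_k$, we obtain
$$\int_{-1}^1h(t)\,dt=b_J^\top(\sigma-\rho)+\sum_{k\in J}\rho_kb_kL_k.\qquad∎$$

**Lemma 3.** Let $\kappa<1/2$, let $m\ge4$ be an integer, and put
$$t=\sqrt{2\kappa\log m},\qquad k=\Big\lceil\frac{2\log m}{\Phi\{-1-(t+2)/\sqrt{1-\kappa}\}}\Big\rceil,\qquad N=mk.$$
Let $g_i,\xi_{il}$ ($i\le k$, $l\le m$) be independent standard normal variables. Let $W_i=\varsigma(g_i-\bar g)$, where $\bar g$ is the average of the $g_i$ and $\varsigma^2\in[1-\kappa,2]$. The Fisher information $\mathcal I(\mu)$ in the observations $X_{il}=(\mu+W_i+\sqrt\kappa\,\xi_{il})_+$ is at most $N/\kappa$ for all $\mu$, and at most $Ck^2\log^2m$ for $|\mu|\le1$.

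*Proof.* The first bound follows by revealing $W$ and removing the truncation.

For the second, we move the effect of $\mu$ onto the most negative groups. Define
$$w_i=\frac{m^{-W_i}}{\sum_{i'}m^{-W_{i'}}},\qquad y=\frac{kw-\mathbf 1}\varsigma,\qquad S_0=y^\top g-\mathrm{div}_g\,y.$$
Then $y\perp\mathbf 1$, $\|y\|_2\le k/\varsigma$ and $\nabla_gy=-k\log(m)\{\mathrm{diag}(w)-ww^\top\}$. The matrix in braces is positive semidefinite with trace at most one. Gaussian integration by parts gives
$$\mathbb ES_0^2=\mathbb E\|y\|_2^2+\mathbb E\,\mathrm{tr}\{(\nabla_gy)^2\}\le Ck^2\log^2m.$$

Let $Q(x;u)$ be the density of the observations given the vector $u$ of group locations, and let $S_i=\partial_{u_i}\log Q$. Evaluate both at $u=W+\mu\mathbf 1$. Since $y\perp\mathbf 1$, we have $(kw-\mathbf 1)^\top\nabla_uQ=y^\top\nabla_gQ$. For fixed $x$, another integration by parts gives
$$\partial_\mu\mathbb E_gQ=\mathbb E_g(kw^\top\nabla_uQ)-\mathbb E_g(y^\top\nabla_gQ)=\mathbb E_g\Big\{Q\Big(k\sum_{i=1}^kw_iS_i-S_0\Big)\Big\}.$$
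The score is thus the conditional expectation of $k\sum_iw_iS_i-S_0$ given the observations. Given $g$, the variables $S_1,\dots,S_k$ are independent and centered. Hence
$$\mathcal I(\mu)\le k^2\,\mathbb E\sum_iw_i^2\,m\,\iota(W_i+\mu)+Ck^2\log^2m, \tag{11}$$
where $\iota$ is the information in one truncated observation:
$$\iota(u)=\kappa^{-1}\{x\phi(x)+\Phi(-x)+\phi(x)^2/\Phi(x)\},\qquad x=-u/\sqrt\kappa.$$
We have $\iota\le1/\kappa$ everywhere, and $m\,\iota(u)\le C\sqrt{\log m}$ for $u\le-t$.

Suppose $|\mu|\le1$ and $\min_iW_i\le-t-2$. The groups with $W_i\le-t-1$ contribute at most $C\sqrt{\log m}$ to the sum in (11). The other groups have $w_i\le1/m$ and contribute at most $1/\kappa$. In every case the sum is at most $m/\kappa$, and
$$\mathbb P(\min_iW_i>-t-2)\le\mathbb P\{\min_ig_i>-1-(t+2)/\varsigma\}+\mathbb P(\bar g<-1)\le m^{-2}+e^{-k/2}\le2m^{-2}.$$
Substitution in (11) completes the proof. ∎

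### A.3 Supporting lemmas based on existing results

A centered vector $x$ is sub-Gaussian with variance proxy $K$ if $\mathbb Ee^{u^\top x}\le e^{K\|u\|_2^2/2}$ for all $u$.

**Lemma 4.**

(a) (Barber and Kolar, 2018, Lemma 4.5.) If $x\sim N(\mu,\Gamma)$, then $\mathrm{sign}(x)-\mathbb E\,\mathrm{sign}(x)$ is sub-Gaussian with variance proxy $\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)$.

(b) (Wainwright, 2019, Theorem 6.5.) Consider $n$ independent copies of a centered vector in $\mathbb R^q$ with variance proxy $K$. With probability at least $1-Ce^{-x}$, their empirical second moment matrix is within $CK\{\sqrt{(q+x)/n}+(q+x)/n\}$ of its expectation in operator norm.

(c) (Brascamp and Lieb, 1976, Theorem 4.1.) Under a density proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, every square-integrable $F\in C^1$ satisfies $\mathrm{Var}(F)\le\mathbb E\{\nabla F^\top(\nabla^2U)^{-1}\nabla F\}$.

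(d) (Massart, 2007, Lemma 4.10.) If $q\ge4D$, there are at least $\exp\{cD\log(q/D)\}$ vectors in $\{0,1\}^q$ with exactly $D$ ones and pairwise Hamming distances above $D/2$.

### A.4 Auxiliary lemmas

**Lemma 5.** Let $\hat\Gamma\succeq(\kappa/3)I$ and $\eta=\|\Gamma-\hat\Gamma\|_F+\|\mu\|_2\le c$. Let $\mathcal L$ be the density ratio of $N(\mu,\Gamma)$ to $N(0,\hat\Gamma)$, and take norms and expectations under $R\sim N(0,\hat\Gamma)$. Then $\|\mathcal L-1\|_{L^4}\le C\eta$. If $F$ is bounded and $\Psi(\mu)$ is its mean under $N(\mu,\Gamma)$, then
$$\big|\Psi(\mu)-\Psi(0)-\mu^\top\mathbb E\{F(R)\hat\Gamma^{-1}R\}\big|\le C\|F\|_{L^2}\,\eta\,\|\mu\|_2.$$

*Proof.* A linear change of variables, which costs only constant factors, reduces to $\hat\Gamma=I$ and $\Gamma=I+\mathrm{diag}(\lambda_i)$. For $x\in[0,1]$, let $\mathcal L_x$ be the density ratio of $P_x=N\{x\mu,I+x\,\mathrm{diag}(\lambda_i)\}$ to $N(0,I)$. Direct integration gives
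$$\mathbb E\mathcal L_x^7=\prod_i(1+x\lambda_i)^{-3}(1-6x\lambda_i)^{-1/2}\exp\Big(\frac{21x^2\mu_i^2}{1-6x\lambda_i}\Big)\le e^{C\eta^2}.$$
Under $P_x$, the score is
$$S_x=\partial_x\log\mathcal L_x=\sum_i\Big\{\frac{\mu_ig_i}{\sqrt{1+x\lambda_i}}+\frac{\lambda_i(g_i^2-1)}{2(1+x\lambda_i)}\Big\},$$
with independent standard normal $g_i$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E(\mathcal L_xS_x^8)\le C\eta^8$. Therefore
$$\mathbb E(\partial_x\mathcal L_x)^4\le(\mathbb E\mathcal L_x^7)^{1/2}\{\mathbb E(\mathcal L_xS_x^8)\}^{1/2}\le C\eta^4.$$
Integrating over $x$ proves the first claim.

Now let $\mathcal L'_x$ be the density ratio of $N(x\mu,\Gamma)$ to $N(0,I)$, and let $S'_x=\mu^\top\Gamma^{-1}(R-x\mu)$. Then $\partial_x\Psi(x\mu)=\mathbb E(F\mathcal L'_xS'_x)$, and
$$\|\mathcal L'_xS'_x-\mu^\top R\|_{L^2}\le\|\mathcal L'_x-1\|_{L^4}\|S'_x\|_{L^4}+\|S'_x-\mu^\top R\|_{L^2}\le C\eta\|\mu\|_2.$$
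The Cauchy–Schwarz inequality and integration over $x$ prove the second claim. ∎

**Lemma 6.** Let $\xi\in\mathbb R^p$ be a random vector with $\mathbb P(|\xi_j|>v\sqrt x)\le6e^{-x}$ for all $j$ and all $0\le x\le x_0=5\log(p/\delta)$. With probability at least $1-\delta/4$,
$$\|\xi\|_{(s)}^2\le Cv^2s\log\{ep/(s\delta)\}.$$

*Proof.* Let $y_j=\min(\xi_j^2/v^2,x_0)$, so that $\mathbb Ee^{y_j/2}\le C$. With probability at least $1-\delta/8$, no truncation occurs. With the same probability, $\sum_je^{y_j/2}\le Cp/\delta$. If $\bar y$ is the average of the $s$ largest $y_j$, Jensen's inequality then gives $e^{\bar y/2}\le Cp/(s\delta)$. ∎
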